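\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\ep}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}

\begin{document}
\title{Compositional and Unimodal Phases of Restricted Boltzmann Machines at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gibbs measure of a Restricted Boltzmann Machine whose weight matrix is the sum of finitely many random modes and of Gaussian noise of strength $\sigma$. We ask which modes condense. The results hold for every $\sigma$ and every ratio of layer sizes, and replica symmetry is never assumed.

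We first locate the ferromagnetic phase. For all even distributions of the mode components with unit variance, it is the region where the largest mode strength exceeds $\max(1,\sigma)$.

We then turn to its nature. One of the two conditions that Decelle, Fissore and Furtlehner obtained from a local replica symmetric analysis does force a compositional equilibrium. The opposite condition does not exclude one, and we give a condition that does. Their kurtosis criterion is correct near the phase boundary and can fail away from it. For Laplace components, and all other non-Gaussian scale mixtures of Gaussians, the solution is complete: the condensed modes are the $n$ modes above a self-consistent level, and there are exactly $2^n$ equilibrium magnetizations.
\end{abstract}

\section{Introduction}

A Restricted Boltzmann Machine (RBM) is an Ising model on a complete bipartite graph. The weights of a trained RBM are far from independent, since a few singular values stand out of a noisy bulk. Decelle, Fissore and Furtlehner~\cite{DFF} therefore studied an ensemble made of $K$ random modes of strengths $w_1\ge\dots\ge w_K$ and of Gaussian noise of strength $\sigma$. Their central static question is whether a typical configuration aligns with one mode or combines several. The second behaviour is a counterpart of the compositional phase of~\cite{TM}.

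The answer of~\cite{DFF} rests on the replica symmetric (RS) equations. Their Proposition~3.2 gives two conditions, (i) and (ii), on the distribution of the mode components. Under (i) a single-mode RS fixed point is locally unstable against a second mode of nearly equal strength, and under (ii) it is locally stable. They infer that a kurtosis above $3$ favours composition, and observe composition numerically for the Laplace distribution. The role of the kurtosis goes back to the noiseless Hopfield model~\cite{AGS}, and the replica analysis has been extended to deep machines~\cite{IH}. Local stability does not identify the equilibrium, however. Moreover, the frontier with the spin glass phase lies where the RS solution is unstable, and it is left undetermined in~\cite{DFF}.

The bipartite model is not convex, and its free energy was identified only recently, by Chen, Issa and Mourrat~\cite{CIM}. External fields~\cite{BM}, vector spins~\cite{BCHIM} and the Hopfield model~\cite{Hop} followed. Non-convex models with Mattis interactions are treated at high temperature in~\cite{CI}. These works provide formulas for the free energy. To our knowledge, they do not decide which modes condense. For the Sherrington--Kirkpatrick (SK) model with ferromagnetic coupling~\cite{WKC}, a vertical frontier was predicted by Toulouse~\cite{Tou}. The marginality behind this prediction follows from Lopatto's description of the Parisi measure~\cite{Lop}, and vertical frontiers are studied by Pei~\cite{Pei}. We claim nothing new about the SK model.

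Our main results, Theorems~\ref{thm:nature} and~\ref{thm:mix}, replace the local RS criterion by statements on the Gibbs measure, valid at every noise level. Condition (i) implies composition throughout the ferromagnetic phase, whereas condition (ii) is compatible with it. Bernoulli, uniform and Gaussian components never produce it when the top mode is non-degenerate. For non-Gaussian scale mixtures of Gaussians we find all the equilibrium magnetizations. These results require the exact frontier, which is $w_1=\max(1,\sigma)$ (Theorem~\ref{thm:frontier}). The new points there are that the layers may have different sizes and that the frontier does not depend on the distribution of the components.

The proofs use the formula of~\cite{CIM}, Panchenko's ultrametricity theory~\cite{Pan} and Lopatto's inequalities for the Parisi equation. We add a comparison principle between distributions of components, a strict concavity property in the squared fields, and a differential inequality strong enough to pass from one layer to two.

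Section~\ref{sec:model} defines the ensemble. Sections~\ref{sec:S} to~\ref{sec:mf} set up the tools. The phase diagram is obtained in Section~\ref{sec:diagram} and the nature of the ferromagnetic phase in Section~\ref{sec:nature}. The estimates on the Parisi equation are proved in Appendix~\ref{app}.

\section{The RBM and its statistical ensemble}\label{sec:model}

The visible and hidden configurations are $s\in\{\pm1\}^{N_v}$ and $\tau\in\{\pm1\}^{N_h}$. We let $L=\sqrt{N_vN_h}\to\infty$ with $N_h/N_v\to\kappa\in(0,\infty)$. The index $k=1$ refers to the visible layer and $k=2$ to the hidden one. Put
\[
\lambda_1=\lim N_v/L,\qquad \lambda_2=\lim N_h/L,\qquad\text{so that }\lambda_1\lambda_2=1 .
\]
The Gibbs measure $\langle\cdot\rangle$ is proportional to $\exp(s^TW\tau)$, where
\[
W_{ij}=\frac1L\sum_{\alpha=1}^Kw_\alpha u_i^\alpha v_j^\alpha+\frac{\sigma}{\sqrt L}\,g_{ij}.
\]
Here $K$, $\sigma\ge0$ and $w_1\ge\dots\ge w_K>0$ are fixed. The $g_{ij}$ are standard Gaussian, the $u_i^\alpha$ are copies of a variable $u$, the $v_j^\alpha$ are copies of $v$, and all are independent. The laws of $u$ and $v$ are even with unit variance. This is the ensemble of~\cite{DFF} without biases. We write $\bu=(u^\alpha)$ and $\bv=(v^\alpha)$ for generic rows, $e_\alpha$ for the basis vectors, and $G$ for a standard Gaussian variable independent of everything else.

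The magnetization of a configuration is $\xi=(x,y)\in\mathbb R^{2K}$, with
\[
x_\alpha=\frac1{N_v}\sum_iu_i^\alpha s_i,\qquad y_\alpha=\frac1{N_h}\sum_jv_j^\alpha\tau_j .
\]
In the notation of~\cite{DFF}, $\bar m=\kappa^{-1/4}x$ and $m=\kappa^{1/4}y$. The modes contribute $LQ(\xi)$ to $s^TW\tau$, where $Q(\xi)=\sum_\alpha w_\alpha x_\alpha y_\alpha$.

An \emph{equilibrium magnetization} is a point in the support of a weak limit point of the law of $\xi$ under $\EE\langle\cdot\rangle$. Mode $\alpha$ is \emph{condensed} at $\xi$ if $(x_\alpha,y_\alpha)\ne(0,0)$. Finally we set
\[
w_c=\max(1,\sigma).
\]

\section{Static thermodynamical properties}

\subsection{Free energy at fixed magnetization}\label{sec:S}

For continuous $\phi$ define
\[
\Lambda_L(\phi)=\frac1L\log\Bigl[2^{-N_v-N_h}\sum_{s,\tau}\exp\Bigl(L\phi(\xi)+\frac{\sigma}{\sqrt L}s^Tg\tau-\frac{\sigma^2L}2\Bigr)\Bigr].
\]
If $\phi$ is Lipschitz, the Efron--Stein and Gaussian Poincar\'e inequalities give $\operatorname{Var}\Lambda_L(\phi)=O(1/L)$. The empirical covariance of the rows tends to the identity, so $|x|,|y|\le1+o(1)$ for all configurations.

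We extract diagonally over a countable dense family of functions $\phi$ and apply Bryc's theorem~\cite[Theorem 4.4.2]{DZ}. Every subsequence then has a further subsequence along which, almost surely and for all continuous $\phi$,
\begin{equation}\label{eq:S}
\Lambda_L(\phi)\longrightarrow\Lambda(\phi)=\max_\xi\{S(\xi)+\phi(\xi)\}.
\end{equation}
The function $S$ is deterministic, upper semicontinuous, and equal to $-\infty$ unless $|x|,|y|\le1$. For Lipschitz $\phi$ the expectations converge too. By symmetry, $S$ is even in each coordinate and invariant under permutations of the modes.

Every equilibrium magnetization maximizes $S+Q$ for one such $S$. We therefore fix $S$ and study these maximizers. The positive constants $c,C,\delta$ below never depend on the subsequence. Neither does $F_0=\Lambda(0)$, by~\cite{CIM}.

We sometimes adjoin an auxiliary mode $\alpha=0$, of strength zero, with Bernoulli ($\pm1$) or Gaussian components. Along a further subsequence, $S$ extends to the new coordinates $(x_0,y_0)$, and maximizing over them gives back the original $S$. Lemma~\ref{lem:jensen} and Proposition~\ref{prop:comp} hold for the enlarged family with the same proofs.

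\begin{lem}\label{lem:jensen}
Suppose that $\phi$ does not depend on a set $I$ of coordinates. Denote by $x_I,y_I$ the corresponding parts of $x,y$. Then
\[
S(\xi)+\phi(\xi)\le\Lambda(\phi)-\tfrac12\lambda_1|x_I|^2-\tfrac12\lambda_2|y_I|^2 .
\]
In particular $S(0)=F_0$, and adding a mode to $Q$ cannot decrease $\Lambda(Q)$.
\end{lem}
\begin{proof}
By approximation we may take $\phi$ Lipschitz. Let $(a,b)$ be supported on $I$. Jensen's inequality over the signs of the variables $a\cdot\bu_i$ and $b\cdot\bv_j$ gives
\begin{equation}\label{eq:jensen}
\Lambda(\phi+a\cdot x+b\cdot y)\le\Lambda(\phi)+\lambda_1\EE\log\cosh\frac{a\cdot\bu}{\lambda_1}+\lambda_2\EE\log\cosh\frac{b\cdot\bv}{\lambda_2}.
\end{equation}
Use $\log\cosh h\le h^2/2$ and take $(a,b)=(\lambda_1x_I,\lambda_2y_I)$ at the given point. The last assertions hold because maximizers of $S+\phi$ vanish on $I$.
\end{proof}

\subsection{Comparing distributions of components}

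A \emph{path} is a bounded, nondecreasing, right-continuous map $r:[0,1)\to[0,\infty)$. Given $r\le T$, put $\zeta(t)=\operatorname{Leb}\{r\le t\}$. Let $\Phi_r(t,h)$ solve the Parisi equation
\[
\partial_t\Phi_r+\tfrac12\bigl(\Phi_r''+\zeta(t)(\Phi_r')^2\bigr)=0,\qquad \Phi_r(T,h)=\log\cosh h-T/2,
\]
where primes on $\Phi_r$ are derivatives in $h$. The solution does not depend on the choice of $T$. With $B$ a Brownian motion, define
\[
dX_t=\zeta(t)\Phi_r'(t,X_t)\,dt+dB_t,\quad X_0=0,\qquad \Gamma_r(t)=\EE\,\Phi_r'(t,X_t)^2,\qquad p[r]=\Gamma_r\circ r .
\]
We use the following known facts.
\begin{itemize}
\item[(P1)] The function $\Phi_r(t,\cdot)$ is even, with $|\Phi_r'|\le1$ and $0<\Phi_r''\le1$. Its derivatives of positive order are bounded. These derivatives, $\Phi_r$ and $\Gamma_r$ are Lipschitz in $r\in L^1$, uniformly in $t\le T$ and $h$. The constants depend only on $T$ and the order. Moreover $\Gamma_r$ is $C^1$, with $\Gamma_r'(t)=\EE\,\Phi_r''(t,X_t)^2$. See~\cite[Lemma 3.1]{CIM0} and~\cite[Section 2]{Lop}.
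\item[(P2)] The map $r\mapsto\Phi_r(0,0)$ is concave with gradient $-\frac12p[r]$~\cite[Section 2]{CIM}. The map $p$ is Lipschitz in $L^2$ with an absolute constant~\cite[Section 5]{CM}.
\end{itemize}
Put $\beta_k=\sigma^2/\lambda_k$. Let $\cC$ be the set of functions $\Phi_r(0,\cdot)-\Phi_r(0,0)$ with $r\le\max(\beta_1,\beta_2)$. By (P1) and Helly's theorem, $\cC$ is compact for the uniform convergence of all derivatives. Lemma~\ref{lem:shape} in the appendix gives
\begin{equation}\label{eq:ghs}
\Phi'''<0\ \text{ on }(0,\infty),\qquad \Phi''''(0)<0,\qquad\text{for all }\Phi\in\cC .
\end{equation}
Define
\[
\Delta_1(a,a')=\lambda_1\min_{\Phi\in\cC}\EE\bigl[\Phi(a'\cdot\bu/\lambda_1)-\Phi(a\cdot\bu/\lambda_1)\bigr],
\]
and $\Delta_2$ in the same way with $\lambda_2$ and $\bv$. Both are even in each argument. The next statement lets us change the field on one layer while keeping the magnetization of the other fixed.

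\begin{prop}\label{prop:comp}
For all $(x,y)$ and all $a,a'$ there is $x'$ such that
\[
S(x',y)+a'\cdot x'\ \ge\ S(x,y)+a\cdot x+\Delta_1(a,a').
\]
The same holds with the layers exchanged.
\end{prop}
\begin{proof}
Let $\phi_a(\tilde x,\tilde y)=a\cdot\tilde x-n|\tilde y-y|$. By compactness and upper semicontinuity, $\Lambda(\phi_a)$ decreases to $\max_{\tilde x}\{S(\tilde x,y)+a\cdot\tilde x\}$ as $n\to\infty$. It thus suffices to show, for fixed $n$, that $\Lambda(\phi_{a'})-\Lambda(\phi_a)\ge\Delta_1(a,a')$.

Up to an error $o(1)$ in $\EE\Lambda_L$, the two systems have visible fields $h_i=a\cdot\bu_i/\lambda_1$ and $h_i'=a'\cdot\bu_i/\lambda_1$. Add to both exponents the standard perturbation $N_h^{3/8}\sum_{j\ge1}2^{-j}\iota_jH_j(\tau)$. Here the $\iota_j$ are independent and uniform on $[1,2]$, and the $H_j$ are independent Gaussian fields with covariance $(\tau\cdot\tau'/N_h)^j$. This again costs $o(1)$.

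Now replace $h_i$ by $h_i'$, one site at a time. Summing over $s_i$ shows that step $i$ changes the expected log-partition function by $\EE_\iota D_i$, where
\[
D_i=\EE\bigl[\psi_i(h_i')-\psi_i(h_i)\bigr],\qquad
\psi_i(h)=\EE\log\Bigl\langle\cosh\Bigl(h+\frac{\sigma}{\sqrt L}\sum_jg_{ij}\tau_j\Bigr)\Bigr\rangle_i .
\]
The measure $\langle\cdot\rangle_i$ is the Gibbs measure of the current system without site $i$. It is independent of $\bu_i$ and $(g_{ij})_j$. The function $\psi_i$ is $1$-Lipschitz, so $D_i$ is bounded. Choose $i=i(L)$ minimizing $\EE_\iota D_i$.

The log-partition function of $\langle\cdot\rangle_i$ has variance $O(L)$, uniformly in bounded $\iota$. By~\cite[Theorem 3.2]{Pan}, the hidden overlaps satisfy the Ghirlanda--Guerra identities asymptotically, on average over $\iota$. As in~\cite[Lemma 3.3]{Pan}, we can fix deterministic values $\iota(L)$ for which the identities hold asymptotically and $D_i\le\EE_\iota D_i+o(1)$.

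Along a subsequence the overlap array converges in law. An overlap array satisfying the identities is nonnegative, is determined by the law $\mu$ of one overlap, and is a limit of arrays of Ruelle cascades~\cite[Theorems 2.13--2.17]{Pan}. For fixed $h$, the cavity term $\psi_i(h)$ is a continuous functional of the law of the array, and on cascades it is given by the Parisi recursion~\cite[Theorem 1.3 and Section 3.5]{Pan}. Hence $\psi_i(h)\to\Phi_r(0,h)+\beta_1/2$, where $r/\beta_1$ is the quantile function of $\mu$. By dominated convergence, $\lim D_i\ge\Delta_1(a,a')/\lambda_1$. Summing the $N_v$ steps and dividing by $L$ concludes the proof.
\end{proof}

\subsection{Mean-field equations without replica symmetry}\label{sec:mf}

Let $\theta=(\theta_1,\theta_2)$ be nonnegative integrable random variables. Give the spins of layer $k$ independent fields distributed as $\sqrt{\theta_k}\,G$. Let $F(\theta)$ be the limit of $\EE\Lambda_L(0)$ in the presence of these fields.

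For a pair $q=(q_1,q_2)$ of paths with values in $[0,1]$, put $r_1=\beta_1q_2$, $r_2=\beta_2q_1$ and
\begin{gather*}
\chi_k(t)=\EE\,\Phi_{r_k}''(0,\sqrt t\,G),\qquad \hat q_k=\EE\,p[r_k+\theta_k],\\
\cP(q,\theta)=\sum_k\lambda_k\EE\,\Phi_{r_k}(0,\sqrt{\theta_k}\,G)+\frac{\sigma^2}2\int_0^1q_1q_2 .
\end{gather*}
Differentiating the identity $\Phi_{r+t}(0,0)=\EE\,\Phi_r(0,\sqrt t\,G)-t/2$ gives
\begin{equation}\label{eq:chi}
\chi_k(t)=1-\int_0^1p[r_k+t].
\end{equation}
By (P1) and~\eqref{eq:ghs}, we have $0<\chi_k\le1$ and $\chi_k'<0$ on $[0,\infty)$. We call $q$ \emph{optimal for $\theta$} if $\hat q=q$ and $\cP(q,\theta)=F(\theta)$. The next statement is a reformulation of results of~\cite{CIM,Chen}.

\begin{prop}\label{prop:hopf}
The limit $F(\theta)$ exists and every $\theta$ has an optimal pair. If $\theta^n\to\theta$ in $L^1$, any sequence of optimal pairs for $\theta^n$ has a subsequence converging in $L^2$ to an optimal pair for $\theta$. For all $q,\theta,\theta'$,
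\begin{equation}\label{eq:upper}
F(\theta')\le\cP(q,\theta)+\sum_k\frac{\lambda_k}2\EE\bigl[\chi_k(\theta_k)(\theta_k'-\theta_k)\bigr]-\frac{\sigma^2}2\int_0^1(\hat q_1-q_1)(\hat q_2-q_2).
\end{equation}
\end{prop}
\begin{proof}
Suppose first that $(\theta_k,\theta_k')$ takes finitely many values, and regard each value as a species of layer $k$. In our normalization, Theorem~1.1 of~\cite{CIM} at constant external paths states that
\begin{multline*}
F(\theta')=\inf_\pi\sup_{r'}\Bigl\{\sum_k\lambda_k\EE\Bigl[\Phi_{r_k'}(0,0)+\frac{\theta_k'}2+\frac12\int_0^1(r_k'-\theta_k')\pi_k\Bigr]\\
-\frac{\sigma^2}2\int_0^1\EE\pi_1\,\EE\pi_2\Bigr\}.
\end{multline*}
The paths $\pi_k$ and $r_k'$ may depend on the species. Take $\pi_k=p[r_k+\theta_k]$. By (P2), the supremum is then attained at $r_k'=r_k+\theta_k$. With~\eqref{eq:chi} this gives~\eqref{eq:upper}.

By~\cite[Theorem 1.2]{Chen}, the limit is also the value of the same functional at a critical point, that is, a point where $\pi_k=p[r_k']$ and $r_k'=\theta_k'+\beta_k\EE\pi_{3-k}$. The pair $q_k=\EE\pi_k$ is then optimal for $\theta'$.

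By Gaussian integration by parts, the finite-volume free energies are uniformly Lipschitz in $\theta\in L^1$. Pairs of $[0,1]$-valued paths form a compact set in $L^2$. By (P1) and (P2), all the terms of~\eqref{eq:upper} are continuous in $(q,\theta,\theta')$. The remaining claims follow by approximation.
\end{proof}

By~\eqref{eq:upper} with $\theta'=\theta$, the optimal pairs are the solutions of $\hat q=q$ with the least value of $\cP$.

\begin{lem}\label{lem:strict}
If $q$ is optimal for $\theta$ and $\theta'\ne\theta$ in $L^1$, then
\[
F(\theta')<F(\theta)+\sum_k\frac{\lambda_k}2\EE\bigl[\chi_k(\theta_k)(\theta_k'-\theta_k)\bigr].
\]
\end{lem}
\begin{proof}
Apply~\eqref{eq:upper} with $\theta^\ep=\theta+\ep(\theta'-\theta)$ in place of $\theta$. By (P2), the last term is $O(\ep^2)$. Since $\chi_k$ decreases, $\cP(q,\cdot)$ is concave and lies below its tangent at $\theta$. The left side minus the right side of the claim is therefore at most
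\[
(1-\ep)\sum_k\frac{\lambda_k}2\EE\bigl[(\chi_k(\theta_k^\ep)-\chi_k(\theta_k))(\theta_k'-\theta_k)\bigr]+O(\ep^2).
\]
The integrands are nonpositive and $\chi_k'<0$. By Fatou's lemma the sum is at most $-c\ep$ for small $\ep$.
\end{proof}

Suppose now that $u$ and $v$ are \emph{Gaussian mixtures}. This means that they are distributed as $\sqrt{V_1}\,G$ and $\sqrt{V_2}\,G$, with $V_k\ge0$ and $\EE V_k=1$. Let $V_k^\alpha$ be independent copies of $V_k$. For $\eta=(a,b)\in\mathbb R^{2K}$, conditioning on the variances gives
\[
F[\eta]:=\Lambda(\eta\cdot\xi)=F(\theta(\eta)),\qquad
\theta(\eta)=\Bigl(\lambda_1^{-2}\sum_\alpha a_\alpha^2V_1^\alpha,\ \lambda_2^{-2}\sum_\alpha b_\alpha^2V_2^\alpha\Bigr).
\]
Given $q$ optimal for $\theta=\theta(\eta)$, let $D$ be the diagonal $2K\times2K$ matrix with entries
\begin{equation}\label{eq:d}
d_{k\alpha}=\lambda_k^{-1}\EE\bigl[V_k^\alpha\chi_k(\theta_k)\bigr]>0 .
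\end{equation}
Lemma~\ref{lem:strict} becomes
\begin{equation}\label{eq:touch}
F[\eta']\le F[\eta]+\tfrac12(\eta'\cdot D\eta'-\eta\cdot D\eta),\quad\text{strictly unless }\theta(\eta')=\theta(\eta).
\end{equation}
The convex function $F[\cdot]$ is thus touched from above by a quadratic function at every point. Hence it is $C^1$, with $\nabla F[\eta]=D\eta$.

\subsection{Phase diagram}\label{sec:diagram}

The frontier is governed by the product of the two susceptibilities in zero field.

\begin{lem}\label{lem:susc}
If $q$ is optimal for $\theta=0$, then $\chi_1(0)\chi_2(0)\ge w_c^{-2}$.
\end{lem}
\begin{proof}
If $\sigma=0$ or $q=0$, both factors equal $1$. Otherwise put $f_k(t)=\Gamma_{r_k}(\beta_kt)$ and $\Psi=f_2\circ f_1$. The $f_k$ are strictly increasing and vanish at $0$. Optimality gives
\begin{equation}\label{eq:fp}
q_1=f_1(q_2),\qquad q_2=f_2(q_1).
\end{equation}
Since $\Psi'(0)=\sigma^4\chi_1(0)^2\chi_2(0)^2$, it suffices to rule out $\Psi'(0)<1$.

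In that case $0$ is an isolated fixed point of $\Psi$. There is then $m\in[0,1)$ such that both paths vanish on $[0,m)$ and $b_k=q_k(m)>0$. The function $f_1$ maps $(0,b_2)$ onto $(0,b_1)$. Put $\nu_k=f_k''/f_k'$. Proposition~\ref{prop:key} in the appendix gives $\nu_k'>(\nu_k)_+^2$, on $(0,b_2)$ for $k=1$ and on $(0,b_1)$ for $k=2$.

We have $\Psi''/\Psi'=\nu_2(f_1)f_1'+\nu_1$. At a zero of this function in $(0,b_2)$, its derivative is
\[
\nu_2'(f_1)(f_1')^2-\nu_1^2+\nu_1'\ >\ (-\nu_1)_+^2-\nu_1^2+(\nu_1)_+^2=0 .
\]
So $\Psi(t)-t$ is concave and then convex on $[0,b_2]$, where either part may be empty. It vanishes at both ends and has negative slope at $0$. Hence $\Psi(t)<t$ on $(0,b_2)$, and
\begin{equation}\label{eq:area}
\int_0^{b_1}f_2=\int_0^{b_2}\Psi f_1'<\int_0^{b_2}tf_1'(t)\,dt=b_1b_2-\int_0^{b_2}f_1 .
\end{equation}

Let $q^\ep=q\,{\bf 1}_{[m+\ep,1)}$. This pair still satisfies~\eqref{eq:fp}, with the functions $f_k$ of $q$. By (P1), the functions $\Gamma$ change uniformly by $O(\ep)$ along the segment from $q$ to $q^\ep$. The last term of~\eqref{eq:upper} at $q^\ep$ is therefore $O(\ep^2)$. Integrating the gradient in (P2) along the same segment gives
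\[
\cP(q^\ep,0)-\cP(q,0)=\frac{\sigma^2\ep}2\Bigl(\int_0^{b_2}f_1+\int_0^{b_1}f_2-b_1b_2\Bigr)+o(\ep).
\]
By~\eqref{eq:area} and~\eqref{eq:upper} we get $F(0)<\cP(q,0)$, which contradicts optimality.
\end{proof}

Write $\cF(w)=\Lambda(wx_1y_1)$ for the free energy with a single mode. It is convex and even in $w$, hence nondecreasing for $w\ge0$. By Lemma~\ref{lem:jensen}, $\Lambda(Q)\ge\cF(w_1)$.

\begin{thm}\label{thm:frontier}
Let $\kappa>0$ and $\sigma\ge0$, and let $u,v$ have any even laws of unit variance.
\begin{itemize}
\item[(a)] If $w_1\le w_c$, the only equilibrium magnetization is $0$.
\item[(b)] If $w_1>w_c$, then $\cF(w_1)\ge F_0+c$ for some $c>0$, and every equilibrium magnetization has $Q(\xi)\ge c$. Moreover, with $C$ depending only on $\kappa$ and $\sigma$,
\begin{equation}\label{eq:small}
S(\xi)+w_1|x||y|\ge F_0\quad\Longrightarrow\quad|\xi|^2\le Cw_1\sqrt{w_1-w_c}.
\end{equation}
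In particular the transition is continuous.
\end{itemize}
\end{thm}
\begin{proof}
\emph{Step 1: a Bernoulli mode.} Adjoin a Bernoulli mode $0$. We claim that
\begin{equation}\label{eq:bern}
\Lambda\bigl((w_c+t)x_0y_0\bigr)\le F_0+Ct^{3/2}\qquad(0\le t\le1).
\end{equation}
Let $I$ be the Legendre transform of $\log\cosh$. Since $I(a)\ge a^2/2+a^4/12$, for every $\lambda>0$ we have
\begin{equation}\label{eq:I}
\lambda I(a)+\lambda^{-1}I(b)\ge2\sqrt{I(a)I(b)}\ge|ab|+(ab)^2/6 .
\end{equation}
By~\eqref{eq:jensen}, $S\le F_0-\lambda_1I(x_0)-\lambda_2I(y_0)$. This proves~\eqref{eq:bern} when $\sigma\le1$.

For $\sigma>1$ we combine Nishimori's bound~\cite{Nish} with the second moment method, as in~\cite{Banks}. Consider the RBM whose only mode is $(u^0,v^0)$, with strength $w$. Draw $(u',v')$ from the conditional law of $(u^0,v^0)$ given $W$, and put $\varrho=(u^0\cdot u')(v^0\cdot v')/L^2$. Since $\langle s_i\tau_j\rangle$ is a function of $W$, the Cauchy--Schwarz inequality gives
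\[
\frac d{dw}\EE\Lambda_L(wx_0y_0)=\frac1{L^2}\sum_{i,j}\EE\bigl[\EE[u_i^0v_j^0\,|\,W]\,\langle s_i\tau_j\rangle\bigr]\le\sqrt{\EE\varrho}.
\]
The likelihood ratio of $W$ with respect to pure noise is below $1/L$ with probability at most $1/L$. Splitting on this event and using Bayes' formula, we get
\[
\PP(\varrho>\ep)\le L^{-1}+L\,\EE_0\bigl[e^{L\varrho w^2/\sigma^2}{\bf 1}_{\varrho>\ep}\bigr],
\]
where under $\EE_0$ the four vectors are independent and uniform. The two normalized overlaps take $O(L^2)$ values $(a,b)$, each with probability at most $e^{-N_vI(a)-N_hI(b)}$. By~\eqref{eq:I}, the bound tends to $0$ when $\ep>6(w^2/\sigma^2-1)_+$. Thus $\limsup\EE\varrho\le6(w^2/\sigma^2-1)_+$. Integration in $w$ gives~\eqref{eq:bern}.

\emph{Step 2: upper bound.} By~\eqref{eq:ghs}, $t\mapsto\Phi(\sqrt t)$ is concave for $\Phi\in\cC$. Jensen's inequality gives $\Delta_k(te,te_0)\ge0$ for all $t$ and all unit vectors $e$. Proposition~\ref{prop:comp}, applied to each layer in turn, yields
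\[
\Lambda\bigl(w(e\cdot x)(e'\cdot y)\bigr)\le\Lambda\bigl(wx_0(e'\cdot y)\bigr)\le\Lambda(wx_0y_0)
\]
for unit vectors $e,e'$. Hence $S(\xi)+(w_c+t)|x||y|\le F_0+Ct^{3/2}$ for every $\xi$. Taking for $t$ a small multiple of $|x|^2|y|^2$ gives
\[
S(\xi)\le F_0-w_c|x||y|-c|x|^3|y|^3,
\]
with $c$ depending only on $\sigma$. If $S(\xi)+w_1|x||y|\ge F_0$, this implies $c|x|^2|y|^2\le(w_1-w_c)_+$. For the same $\xi$, Lemma~\ref{lem:jensen} gives $\lambda_1|x|^2+\lambda_2|y|^2\le2w_1|x||y|$. This proves~\eqref{eq:small}. It also proves (a), because $Q(\xi)\le w_1|x||y|$ and $\Lambda(Q)\ge F_0$.

\emph{Step 3: a Gaussian mode.} Let $w_1>w_c$, and let mode $0$ now be Gaussian. We apply Section~\ref{sec:mf} to this mode alone, writing $\chi_k$ for $\chi_k(\theta_k)$. For $a,b\ge0$ with $a^2+b^2=\ep^2$, let $\xi$ maximize $S+ax_0+by_0$. Then
\[
(x_0,y_0)=\nabla F[a,b]=(\chi_1a/\lambda_1,\ \chi_2b/\lambda_2).
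\]
Inequality~\eqref{eq:touch} at $\eta'=0$ gives $S(\xi)\ge F_0-\frac12(ax_0+by_0)$. Since $\nabla F$ is continuous, we can choose $(a,b)$ on the quarter circle so that $ax_0=by_0$. Then $x_0y_0=ax_0\sqrt{\chi_1\chi_2}$, and
\[
S(\xi)+w_1x_0y_0\ge F_0+\tfrac12(ax_0+by_0)\bigl(w_1\sqrt{\chi_1\chi_2}-1\bigr).
\]
Proposition~\ref{prop:hopf} and Lemma~\ref{lem:susc} give $\liminf_{\ep\to0}\chi_1\chi_2\ge w_c^{-2}$. As $\chi_k\le1$, each $\chi_k$ is also bounded below. So the right side is at least $F_0+c\ep^2$ for small $\ep$, while $|y_0|\le C\ep$.

\emph{Step 4: lower bound.} For $\Phi\in\cC$ we have $|\Phi(h)-\frac12\Phi''(0)h^2|\le C\min(h^2,h^4)$. Hence $\Delta_k(te_0,te_1)=o(t^2)$ as $t\to0$. Proposition~\ref{prop:comp} with $t=w_1y_0$ gives $x'$ such that
\[
S(x',y)+w_1x_1'y_0\ge F_0+c\ep^2-o(\ep^2).
\]
Lemma~\ref{lem:jensen} then forces $|x_1'|\le C\ep$. Apply the proposition to the hidden layer, with $t=w_1x_1'$. It gives $y'$ such that $S(x',y')+w_1x_1'y_1'\ge F_0+c\ep^2-o(\ep^2)$. Fixing a small $\ep$ proves the bound on $\cF(w_1)$. The bound on $Q(\xi)$ follows from $S\le F_0$ and $\Lambda(Q)\ge\cF(w_1)$.
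\end{proof}

\subsection{Nature of the ferromagnetic phase}\label{sec:nature}

Let $K\ge2$ and $w_1>w_c$. We call the ensemble \emph{compositional at $w_1$} if there is $\delta>0$ such that, whenever $w_2>w_1-\delta$, every equilibrium magnetization has at least two condensed modes. We call it \emph{unimodal at $w_1$} if, whenever $w_2<w_1$, mode $1$ is the only condensed mode of every equilibrium magnetization.

Let $u^\star$ have density $t\mapsto\EE[u{\bf 1}_{u>|t|}]$. This is the distribution $p^\star$ of~\cite{DFF}, also known as the zero-bias transform~\cite{GR}. It satisfies $\EE[u\varphi(u)]=\EE\varphi'(u^\star)$, and it has the law of $u$ only if $u$ is Gaussian. Consider the following conditions, each required for all $t\ge0$:
\begin{align*}
\text{(i)}\quad&\PP(|u^\star|>t)\ge\PP(|u|>t),\\
\text{(ii)}\quad&\PP(|u^\star|>t)\le\PP(|u|>t),\\
\text{(iii)}\quad&\EE(|e\cdot\bu|-t)_+^2\ge\EE(|u|-t)_+^2\quad\text{for every unit vector }e\in\mathbb R^K.
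\end{align*}
The first two are those of~\cite[Proposition 3.2]{DFF}, written with weak inequalities. The relative kurtosis is $\gamma_u=\EE u^4-3$.

\begin{thm}\label{thm:nature}
Let $\kappa>0$ and $\sigma\ge0$.
\begin{itemize}
\item[(a)] If $u$ and $v$ satisfy (i) and are not both Gaussian, the ensemble is compositional at every $w_1>w_c$.
\item[(b)] If $u$ and $v$ satisfy (iii), it is unimodal at every $w_1>w_c$.
\item[(c)] Suppose that the fourth moments are finite. For all $w_1>w_c$ close enough to $w_c$, the ensemble is compositional if $\gamma_u,\gamma_v>0$ and unimodal if $\gamma_u,\gamma_v<0$.
\item[(d)] There is a bounded law satisfying (ii), with $\gamma_u<0$, such that the ensemble with this law on both layers is compositional at all large $w_1$.
\end{itemize}
\end{thm}
\begin{proof}
Put $t_0=w_1(Cw_1\sqrt{w_1-w_c})^{1/2}$, with $C$ from~\eqref{eq:small}. Then $w_1|\xi|\le t_0$ whenever $S(\xi)+w_1|x||y|\ge F_0$. Also $t_0\to0$ as $w_1\downarrow w_c$. We first prove two criteria.

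\emph{Criterion for a unimodal phase.} Suppose that
\begin{equation}\label{eq:U}
\Delta_k(te,te_1)\ge0\qquad(k=1,2,\quad |e|=1,\quad 0\le t\le t_0).
\end{equation}
Let $0\le w\le w_1$ and let $e,e'$ be unit vectors. Then
\[
\Lambda\bigl(w(e\cdot x)(e'\cdot y)\bigr)\le\Lambda\bigl(wx_1(e'\cdot y)\bigr)\le\cF(w).
\]
Indeed, each inequality follows from Proposition~\ref{prop:comp} at a maximizer for its left side. That side is at least $F_0$, so the field involved has norm at most $t_0$.

Let $\xi$ maximize $S+Q$, so that $Q(\xi)>0$. Take $e=x/|x|$, $e'=y/|y|$ and $w=\sum_\alpha w_\alpha(e\cdot e_\alpha)(e'\cdot e_\alpha)\in(0,w_1]$. Then
\[
\cF(w_1)\le\Lambda(Q)=S(\xi)+w|x||y|\le\cF(w).
\]
Since $\cF$ is convex and $\cF(0)<\cF(w_1)$, this forces $w=w_1$. If $w_2<w_1$, it follows that $e=e'=\pm e_1$. The ensemble is unimodal.

\emph{Criterion for a compositional phase.} It is enough to find $\delta>0$ such that
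\begin{equation}\label{eq:gain}
\Lambda\bigl(w_1(x_1y_1+x_2y_2)\bigr)\ge\cF(w_1)+\delta .
\end{equation}
Indeed, for $w_2>w_1-\delta$, Lemma~\ref{lem:jensen} then gives $\Lambda(Q)\ge\Lambda(w_1x_1y_1+w_2x_2y_2)>\cF(w_1)$. A point with at most one condensed mode has $S+Q\le\cF(w_1)$, so it is not a maximizer.

Put $e(\ep)=e_1\cos\ep+e_2\sin\ep$. Suppose that, as $\ep\to0$,
\begin{equation}\label{eq:C}
\Delta_1(te_1,te(\ep))\ge-o(\ep^2),\qquad\Delta_2(te_1,te(\ep))\ge c\ep^2,
\end{equation}
uniformly for $t$ in each compact subset of $(0,t_0]$. We show that~\eqref{eq:gain} follows.

Let $\xi$ maximize $S+w_1x_1y_1$. Theorem~\ref{thm:frontier}(b) gives $c\le w_1|x_1|\le t_0$. Proposition~\ref{prop:comp} on the hidden layer gives $y'$ with
\begin{equation}\label{eq:rot}
S(x,y')+w_1x_1\,e(\ep)\cdot y'\ge\cF(w_1)+c\ep^2 .
\end{equation}
By Lemma~\ref{lem:jensen}, the left side is at most $\cF(w_1)-\frac12\lambda_2(y_2')^2+w_1(\ep|y_2'|+\ep^2)$. Therefore $|y_2'|\le C\ep$. Now put
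\[
a=w_1\bigl(e(\ep)\cdot y'\bigr)e_1,\qquad a'=w_1(y_1'e_1+y_2'e_2).
\]
By~\eqref{eq:rot} and Theorem~\ref{thm:frontier}(b), we have $c\le|a|\le|a'|\le t_0$. The vector $a'$ thus makes an angle $O(\ep)$ with $\pm e_1$. Since every $\Phi\in\cC$ increases with $|h|$,
\[
\Delta_1(a,a')\ge\Delta_1(|a'|e_1,a')\ge-o(\ep^2).
\]
Proposition~\ref{prop:comp} applied to~\eqref{eq:rot} gives $x'$ with
\[
S(x',y')+w_1(x_1'y_1'+x_2'y_2')\ge\cF(w_1)+c\ep^2-o(\ep^2).
\]
Fixing a small $\ep$ proves~\eqref{eq:gain}.

\emph{Proof of (a).} By symmetry between the layers, assume that $v$ is not Gaussian. For $t>0$, the even function $\ep\mapsto\EE\Phi(te(\ep)\cdot\bu)$ has second derivative at $0$ equal to
\begin{multline*}
t^2\EE\Phi''(tu)-t\EE[u\Phi'(tu)]=t^2\EE\bigl[\Phi''(tu)-\Phi''(tu^\star)\bigr]\\
=t^3\int_0^\infty|\Phi'''(th)|\bigl(\PP(|u^\star|>h)-\PP(|u|>h)\bigr)\,dh .
\end{multline*}
By (i) and~\eqref{eq:ghs}, this is nonnegative, and the same quantity for $v$ is positive. The second derivative is jointly continuous in $(\ep,t,\Phi)$ by dominated convergence. Compactness of $\cC$ gives~\eqref{eq:C}.

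\emph{Proof of (b).} Taylor's formula and~\eqref{eq:ghs} give
\[
\Phi(h)=\tfrac12\Phi''(0)h^2-\tfrac12\int_0^\infty|\Phi'''(t)|\,(|h|-t)_+^2\,dt .
\]
Hence (iii) implies~\eqref{eq:U}.

\emph{Proof of (c).} As $t\to0$, the function $t^{-4}(\Phi(th)-\frac12\Phi''(0)t^2h^2)$ and its first two derivatives converge to those of $\Phi''''(0)h^4/24$, uniformly in $\Phi\in\cC$. They are dominated by $C|h|^4$, $C|h|^3$ and $Ch^2$. Therefore
\[
t^{-4}\EE\bigl[\Phi(te\cdot\bu)-\Phi(tu)\bigr]\longrightarrow\frac{|\Phi''''(0)|}{24}\,\gamma_u\Bigl(1-\sum_\alpha(e\cdot e_\alpha)^4\Bigr)
\]
in $C^2$ of the unit sphere, uniformly in $\Phi$. Both sides vanish, with their gradients, at the points $\pm e_\alpha$. The last bracket is comparable to the squared distance from $e$ to these points, and $|\Phi''''(0)|$ is bounded below on $\cC$. So the ratio of the two sides tends to $1$ uniformly. The same holds for $v$. When $t_0$ is small, this gives~\eqref{eq:C} if $\gamma_u,\gamma_v>0$ and~\eqref{eq:U} if $\gamma_u,\gamma_v<0$.

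\emph{Proof of (d).} Let $\omega$ be the standard Gaussian density and let $R>1$. Give $u$ the density $c_R\omega$ on $(-R,R)$, and atoms at $\pm R$ of mass $A=c_R\omega(R)R/(R^2-1)$ each. The constant $c_R$ normalizes the law. On $(-R,R)$ we find $\EE[u{\bf 1}_{u>|t|}]=c_R\omega(t)+A/R$. This has integral $1$, so $\EE u^2=1$. Moreover
\[
\PP(|u|>t)-\PP(|u^\star|>t)=2At/R\qquad(0\le t<R),
\]
and both terms vanish for $t\ge R$. Thus (ii) holds, strictly on $(0,R)$, and $\EE u^4=3\EE(u^\star)^2<3$.

Write the law of $u$ as $c_R\omega+\mu$. The signed measure $\mu$ is supported on $|t|\ge R$. As $R\to\infty$, we have $\int(1+|t|)\,d|\mu|=O(\omega(R))$ and, by the expansion of Mills' ratio,
\[
1-c_R=\int d\mu=O(\omega(R)/R^3),\qquad m_1:=\int|t|\,d\mu=\frac{2c_R\omega(R)}{R^2-1}.
\]
Thus $\EE|u|=c_R\EE|G|+m_1$. Since the law is even,
\[
\EE|u^1+u^2|=\EE\max(|u^1|,|u^2|)=\sqrt2\,c_R^2\EE|G|+2c_Rm_1+O(\omega(R)^2).
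\]
It follows that $\EE|u^1+u^2|-\sqrt2\,\EE|u|=(2-\sqrt2+o(1))m_1$. Fix $R$ so large that this is positive.

As $|x_1|,|y_1|\le\EE|u|$ wherever $S$ is finite, $\cF(w_1)\le F_0+w_1(\EE|u|)^2$. The single configuration $s_i=\operatorname{sign}(u_i^1+u_i^2)$, $\tau_j=\operatorname{sign}(v_j^1+v_j^2)$, with $\operatorname{sign}0=1$, gives
\[
\Lambda\bigl(w_1(x_1y_1+x_2y_2)\bigr)\ge\tfrac12w_1\bigl(\EE|u^1+u^2|\bigr)^2-(\lambda_1+\lambda_2)\log2-\sigma^2/2 .
\]
Hence~\eqref{eq:gain} holds for large $w_1$.
\end{proof}

The theorem settles the four basic examples of~\cite{DFF}.
\begin{itemize}
\item The Bernoulli, uniform and Gaussian laws satisfy (iii). In each case $e\cdot\bu$ has the law of $\varsigma u$, with $\varsigma\ge0$ independent of $u$ and $\EE\varsigma^2=1$. For the uniform law, this holds because $e\cdot\bu$ has an even density that decreases with $|t|$; compare~\cite{LO}. Jensen's inequality in $\varsigma^2$ then gives (iii).
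\item The Laplace law is the Gaussian mixture with $V$ exponential. Every Gaussian mixture satisfies (i), since $u^\star$ is obtained by size-biasing $V$.
\end{itemize}

\paragraph{Gaussian mixtures.} For this family we can find all the equilibria. Working with squared coefficients is a familiar device for sums of Gaussian mixtures~\cite{ENT}. Inequality~\eqref{eq:touch} makes it available in the presence of the noise.

\begin{thm}\label{thm:mix}
Let $u$ and $v$ be Gaussian mixtures, not both Gaussian. Let $\kappa$, $\sigma$ and the $w_\alpha$ be arbitrary. There is exactly one $\xi=(x,y)\in[0,\infty)^{2K}$ with the following property: for $\eta=((w_\alpha y_\alpha),(w_\alpha x_\alpha))$ and some $q$ optimal for $\theta(\eta)$, the coefficients~\eqref{eq:d} satisfy
\begin{equation}\label{eq:mf}
x_\alpha=w_\alpha d_{1\alpha}y_\alpha,\qquad y_\alpha=w_\alpha d_{2\alpha}x_\alpha,\qquad w_\alpha^2d_{1\alpha}d_{2\alpha}\le1\qquad(1\le\alpha\le K).
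\end{equation}
For this solution the following hold.
\begin{itemize}
\item[(a)] Mode $\alpha$ is condensed if and only if
\[
w_\alpha>w_*:=\Bigl[\Bigl(1-\int_0^1q_1\Bigr)\Bigl(1-\int_0^1q_2\Bigr)\Bigr]^{-1/2}.
\]
\item[(b)] Let $n$ be the number of condensed modes. The law of the magnetization under $\EE\langle\cdot\rangle$ converges to the uniform law on the $2^n$ points obtained from $\xi$ by reversing pairs $(x_\alpha,y_\alpha)$. The free energy $\Lambda_L(Q)$ converges in probability to $F[\eta]-Q(\xi)$.
\item[(c)] We have $n\ge1$ if and only if $w_1>w_c$. For fixed $w_1>w_c$, we have $n=K$ as soon as $w_K$ is close enough to $w_1$.
\end{itemize}
\end{thm}
\begin{proof}
Since $F[\cdot]$ is differentiable, the G\"artner--Ellis theorem~\cite[Theorem 2.3.6]{DZ} gives $S(\xi)=\inf_\eta\{F[\eta]-\eta\cdot\xi\}$. In particular $S$ is concave and does not depend on the subsequence.

\emph{Existence.} For $\ep>0$, let $\xi^\ep$ maximize $S+Q+\ep\sum_\alpha(x_\alpha+y_\alpha)$. As $S$ is even in each coordinate, we may take $\xi^\ep\ge0$. Put $\eta^\ep=\nabla Q(\xi^\ep)+\ep(1,\dots,1)$. By concavity, $\xi^\ep$ also maximizes $S(\xi)+\eta^\ep\cdot\xi$. Hence $\xi^\ep=\nabla F[\eta^\ep]$, that is,
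\[
x_\alpha^\ep=d_{1\alpha}^\ep(w_\alpha y_\alpha^\ep+\ep),\qquad y_\alpha^\ep=d_{2\alpha}^\ep(w_\alpha x_\alpha^\ep+\ep).
\]
All these numbers are positive, so $w_\alpha^2d_{1\alpha}^\ep d_{2\alpha}^\ep<1$. Let $\ep\to0$ along a sequence for which $\xi^\ep$ and the optimal pairs converge. By Proposition~\ref{prop:hopf}, the limit solves~\eqref{eq:mf}.

\emph{Uniqueness and (b).} Let $(\xi,q)$ be any solution. Then $\xi=D\eta=\nabla F[\eta]$ and $\eta\cdot\xi=2Q(\xi)$. So $S(\xi)+Q(\xi)=F_*$, where $F_*=F[\eta]-Q(\xi)$. For any $\xi'$, apply~\eqref{eq:touch} with $\eta'=D^{-1}\xi'$:
\begin{align*}
S(\xi')+Q(\xi')&\le F[\eta']-\eta'\cdot\xi'+Q(\xi')\\
&\le F_*+\sum_\alpha\Bigl(w_\alpha x_\alpha'y_\alpha'-\frac{(x_\alpha')^2}{2d_{1\alpha}}-\frac{(y_\alpha')^2}{2d_{2\alpha}}\Bigr)\le F_* .
\end{align*}
The last step holds because each bracket is a negative semidefinite form, by~\eqref{eq:mf}. Thus $\xi$ is a global maximizer.

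If $\xi'$ is another maximizer, then $\theta(\eta')=\theta(\eta)$ and every bracket vanishes. Assume by symmetry that $V_1$ is not constant. The independent variables $V_1^\alpha$ are then linearly independent, so $|x_\alpha'|=x_\alpha$. The vanishing of the bracket gives $y_\alpha'=w_\alpha d_{2\alpha}x_\alpha'$. Hence $(x_\alpha',y_\alpha')=\pm(x_\alpha,y_\alpha)$, which proves uniqueness. Reversing the signs of both $u^\alpha$ and $v^\alpha$ preserves $W$ and the law of the disorder. The $2^n$ maximizers therefore have equal limiting weights.

\emph{Proof of (a).} By~\eqref{eq:chi}, $\bar\chi_k:=\EE\chi_k(\theta_k)=1-\int q_k$. If mode $\alpha$ is not condensed, $\theta_k$ is independent of $V_k^\alpha$. Then $\lambda_kd_{k\alpha}=\bar\chi_k$, and~\eqref{eq:mf} gives $w_\alpha\le w_*$.

If it is condensed, then $x_\alpha,y_\alpha>0$ and $w_\alpha^2d_{1\alpha}d_{2\alpha}=1$. Now $\chi_k(\theta_k)$ is strictly decreasing in $V_k^\alpha$. Chebyshev's association inequality gives $\lambda_kd_{k\alpha}\le\bar\chi_k$, strictly for $k=1$. Hence $w_\alpha>w_*$.

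\emph{Proof of (c).} The first assertion is Theorem~\ref{thm:frontier}. If $w_1=\dots=w_K>w_c$, all modes are condensed by (a). The nonnegative maximizer is unique and $S$ is upper semicontinuous, so this maximizer is continuous in the $w_\alpha$. All modes therefore remain condensed nearby.
\end{proof}

When $q$ is constant, the two equalities in~\eqref{eq:mf} are the RS equations of~\cite{DFF}, and $w_*$ is their $w(q,\bar q)$ evaluated at the equilibrium. This is always the case for $\sigma<1$. Indeed, $\hat q=q$ and $\Gamma_r'\le1$ give $\operatorname{osc}q_1\le\beta_1\operatorname{osc}q_2\le\sigma^4\operatorname{osc}q_1$.

\section{Discussion}

The static picture of~\cite{DFF} is confirmed in part and corrected in part.
\begin{itemize}
\item {\bf The frontier} of the ferromagnetic phase is $w_1=\max(1,\sigma)$. It depends neither on $\kappa$ nor on the distribution of the components.
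\item {\bf The kurtosis} decides the nature of the phase near the frontier, when its sign relative to the Gaussian value is the same on both layers. Far from the frontier, condition (i) still implies composition. Neither a negative relative kurtosis nor condition (ii) excludes it, but condition (iii) does.
\item {\bf The band of condensed modes} seen numerically for Laplace components is exact, with lower edge $w_*$ and degeneracy $2^n$, whether or not replica symmetry is broken.
\end{itemize}
We have not classified the laws that satisfy neither (i) nor (iii) far from the frontier, nor located the RS region inside the ferromagnetic phase for $\sigma\ge1$. Biases and the learning dynamics of~\cite{DFF} are not treated here.

\appendix
\section{Estimates for the Parisi equation}\label{app}

Fix a path $r$ and write $\Phi=\Phi_r(t,\cdot)$ and $m=\zeta(t)$. Following Lopatto~\cite{Lop}, put
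\[
z=-\frac{\Phi'''}{2\Phi''},\qquad Z=z^2,\qquad Y=m\Phi'',\qquad P=z'-Y,\qquad M=Z+Y-2P .
\]
The function $z$ is odd and the others are even. We have $Y'=-2zY$ and $M'=2(zP-P')$. Proposition~3.1 of~\cite{Lop} states that, if $m>0$, then for $h\ge0$
\begin{equation}\label{eq:lop}
0\le z\le1,\qquad0\le P\le1,\qquad0\le M'\le6 .
\end{equation}
The case $m=0$ follows by replacing $\zeta$ with $\ep+(1-\ep)\zeta$ and using (P1).

We also need a lower bound on $P'$. It belongs to the same circle of ideas (see the first version of~\cite{Lop}, and~\cite{HBC}), and we do not claim it as new.

\begin{lem}\label{lem:shape}
For $h\ge0$ we have $-2zP\le P'\le zP$. Moreover $z'(0)>0$, and $z>0$ on $(0,\infty)$.
\end{lem}
\begin{proof}
The upper bound is $M'\ge0$. For the lower bound, consider $A=P'+2zP=z''+2zz'$. The second expression does not involve $m$. By (P1) we may therefore assume that $r$ takes finitely many values, and $A$ is continuous across the jumps of $\zeta$. It is bounded by~\eqref{eq:lop}. It vanishes at $h=0$, and at $t=T$, where $z=\tanh$.

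Between jumps, let $\cK=-\partial_t-\frac12\partial_h^2+(2z-m\Phi')\partial_h$. The Parisi equation gives $\cK\log\Phi''=Y-2Z$ and $\cK Y=Y^2-4ZY$. Using $\cK(\varphi')=(\cK\varphi)'-(2P+Y)\varphi'$, we find in turn
\[
\cK z=2zY,\qquad\cK P=-2P^2-YP,\qquad\cK(P')=-(6P+2Y)P'+2zYP .
\]
Since $\cK(zP)=z\cK P+P\cK z-z'P'$, it follows that
\[
\cK A+(8P+4Y)A=12zP(P+Y)\ge0\qquad(h\ge0).
\]
The coefficients are bounded, so the maximum principle on the half-line gives $A\ge0$.

Finally, $z'\ge0$ and $z''=P'+Y'\le zz'$ for $h\ge0$. If $z'(0)=0$, Gronwall's lemma gives $z\equiv0$. Then $\Phi''$ is a positive constant, which contradicts $|\Phi'|\le1$.
\end{proof}

Lopatto proves that $\Gamma_r''$ can only cross zero upwards on an interval where $\zeta$ is constant. This is enough for one species, but the property is not preserved when two such functions are composed. We need the following quantitative inequality. Its proof uses his weighted measure and his idea of reducing to covariances of monotone functions.

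\begin{prop}\label{prop:key}
Suppose that $\zeta=m$ on $[0,t_1)$. Then $\nu=\Gamma_r''/\Gamma_r'$ satisfies $d\nu/dt>(\nu_+)^2$ on $(0,t_1)$.
\end{prop}
\begin{proof}
Fix $t\in(0,t_1)$. The density of $X_t$ is proportional to $e^{m\Phi-h^2/2t}$~\cite[Lemma 2.4]{Lop}. Let $\rho$ be the probability density on $(0,\infty)$ proportional to $(\Phi'')^2e^{m\Phi-h^2/2t}$. A bar denotes the mean under $\rho$. It\^o's formula gives
\[
\Gamma_r''=\EE\bigl[(\Phi''')^2-2m(\Phi'')^3\bigr],\qquad
\Gamma_r'''=\EE\bigl[(\Phi'''')^2-12m\Phi''(\Phi''')^2+6m^2(\Phi'')^4\bigr],
\]
with the derivatives evaluated at $X_t$. Therefore
\[
\nu=4\bar Z-2\bar Y,\qquad\frac{d\nu}{dt}=\bar\Theta-\nu^2,\qquad\Theta=(4Z-2P-2Y)^2-48YZ+6Y^2 .
\]

Put $R=z-m\Phi'+h/t$ and $J=zR$. Then $R'=P+1/t$ and $-\rho'/\rho=3z+R$. For smooth odd $\varphi$ such that $\varphi$ and $\varphi'$ grow polynomially, the function $(3z+R)\varphi-\varphi'$ thus has mean zero. The choices $\varphi=z$ and $\varphi=R$ give
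\begin{equation}\label{eq:means}
\bar P-\bar J=3\bar Z-\bar Y,\qquad\overline{R^2}-1/t=\bar P-3\bar J .
\end{equation}
For $\varphi=5z(2Y-Z)+\frac12R(5Z-Y)$, a direct expansion gives
\[
\Theta+(3z+R)\varphi-\varphi'=M\bigl(Z-\tfrac32P+\tfrac52J\bigr)+P^2+\tfrac12(5Z-Y)(R^2-1/t).
\]
By~\eqref{eq:lop} and Lemma~\ref{lem:shape}, the functions $M$, $Z-\frac32P$, $J$, $-Y$ and $R^2$ are nondecreasing on $(0,\infty)$. Chebyshev's association inequality and~\eqref{eq:means} yield
\begin{align}
\bar\Theta&\ge\bar M\bigl(\bar Z-\tfrac32\bar P+\tfrac52\bar J\bigr)+\bar P^2+\tfrac12(5\bar Z-\bar Y)(\bar P-3\bar J)+\tfrac52\operatorname{Cov}_\rho(Z,R^2)\nonumber\\
&=\nu^2+2\bar P^2-3\bar P\bar J+\tfrac52\operatorname{Cov}_\rho(Z,R^2).\label{eq:theta}
\end{align}

We bound the covariance as in Andersson's inequality for convex functions~\cite{And}. Let $U(h)=\int_0^h\rho$, which is uniform on $(0,1)$ under $\rho$. Since $P'\ge-2zP$, $Y'=-2zY$ and $\rho'/\rho\le-3z$, the ratios $z'/\rho$ and $R'/\rho$ are nondecreasing. So $z$ and $R$ are convex functions of $U$ vanishing at $0$, and $z/U$ and $R/U$ are nondecreasing. Apply Chebyshev's inequality for the law $5U^4dU$, and then the fact that this law stochastically dominates $3U^2dU$:
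\[
\overline{ZR^2}\ \ge\ \frac15\int_0^1\frac{z^2}{U^2}\,5U^4dU\int_0^1\frac{R^2}{U^2}\,5U^4dU\ \ge\ \frac95\,\bar Z\,\overline{R^2}.
\]
By the Cauchy--Schwarz inequality, $\operatorname{Cov}_\rho(Z,R^2)\ge\frac45\bar J^2$. Inserting this in~\eqref{eq:theta} gives
\[
\frac{d\nu}{dt}\ge2(\bar P-\bar J)^2+\bar P\bar J .
\]
The right side is positive, because $\bar J>0$ and $\bar P\ge0$. This settles the case $\nu\le0$. If $\nu>0$, then~\eqref{eq:means} gives $\bar P-\bar J\ge\frac34\nu$, so $d\nu/dt\ge\frac98\nu^2>\nu^2$.
\end{proof}

\end{document}
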